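\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Risk Minimization over All Symmetric Convex Penalties\\ in Correlated Normal Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical cost of choosing the entire penalty from the data in Gaussian regression with a fixed design. The benchmark is an oracle that sees the true mean and the noise, and then picks the best convex penalty invariant under permutations and sign changes. This class contains the ridge, lasso, convex bridge, elastic net and SLOPE penalties, and the convex penalties induced by power thresholding. For every design with $p$ columns and rank $d$, and every mean of squared norm $O(d)$, we construct an estimator whose root mean squared prediction error exceeds that of the oracle by $O\{(\log p/d)^{2/5}\}$. No condition is imposed on the design. We prove a matching lower bound, including the power of the logarithm, and obtain the exact order for every larger signal size as well.

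For an invertible design with condition number $\kappa$, the same estimator has an oracle inequality whose additive remainder in total risk is $O(\kappa\log d)$, whatever the signal. The dependence on $\kappa$ is optimal up to the logarithm. The main tool is a design-free entropy bound for the set of all penalized fits. The general upper bound extends to analysis, group and spectral penalties.
\end{abstract}

\section{Introduction}

Penalized least squares began with penalties of fixed shape. Ridge regression carried the shrinkage of James and Stein over to correlated predictors \cite{js,ridge}, and the lasso added thresholding \cite{lasso}. Neither shape suits every signal. Frank and Friedman therefore suggested estimating the exponent of the penalty \cite{ff}, and the elastic net and SLOPE introduced further shape parameters \cite{enet,slope}. Recently Jiang \cite{nomad} proposed NOMAD, which selects the two parameters of the map $x\mapsto(1-t/|x|^c)_+x$ by minimizing an estimate of risk, and interpreted the result as regression with a data-adaptive penalty. For $d$ correlated means, that paper gives an excess risk of $o_{\mathbb P}(d)$ over the best pair $(t,c)$, under assumptions that include a well-conditioned and diagonally dominant precision matrix. Behind this proposal lies a larger question. Can the whole penalty be learned from one data set under arbitrary correlation, and at what cost?

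The answers known to us restrict either the design or the family. With independent coordinates, nonparametric empirical Bayes competes with the best fixed coordinatewise rule \cite{jz}; a recent extension to correlated observations keeps a coordinatewise benchmark \cite{hz}. For Gaussian random designs and a given limiting signal distribution, the best attainable performance of convex penalties and of SLOPE has been studied asymptotically \cite{cm,hl}. Celentano \cite{cel} showed that symmetric penalties act as adaptive separable penalties in the sequence model, and raised the problem of designing them to adapt well. For arbitrary fixed designs there are oracle inequalities for ordered linear smoothers \cite{kneip,by}, for finite families of affine estimators \cite{bellec,cad}, and for finite families of Lipschitz estimators \cite{bz}. These do not address an infinite-dimensional class of penalties.

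This paper treats all symmetric convex penalties and all designs. Let $R^\star$ be the expected loss of an oracle that chooses the penalty knowing both the data and the mean $\mu$. If the design has $p$ columns and rank $d\ge2$, and $\|\mu\|^2=O(d)$, our estimator has total prediction risk $R$ satisfying
\[
\sqrt{R}\le\sqrt{R^\star}+O\bigl(d^{1/10}\log^{2/5}p\bigr).
\]
For $\log p\le d$, no estimator has a remainder of smaller order for all designs, even against the best nonrandom separable convex penalty. Thus the penalty can be learned uniformly over designs exactly when $\log p=o(d)$.

The reason is geometric. At a penalized fit, the coefficients and the residual correlations have the same signs and the same ordering. The rearrangement inequality then controls the distance between two fits by their sorted coefficients and sorted residual correlations, and the design drops out. This reduces the problem to the entropy of monotone sequences. The other ingredients are established tools: sample cloning \cite{nem}, a monotonicity property of proximal maps \cite{beck}, $Q$-aggregation \cite{drz,bellec}, and offset empirical processes \cite{lrs}.

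\paragraph*{Contributions and Organization}
First, we characterize the set of all fits produced by symmetric convex penalties (Section~\ref{sec:model}) and bound its entropy (Section~\ref{sec:geometry}). Second, we construct an estimator that minimizes an approximate risk over this set (Section~\ref{sec:estimator}). Third, we prove oracle inequalities and matching lower bounds (Section~\ref{sec:theory}). Fourth, we relate the results to NOMAD and SLOPE (Section~\ref{sec:connections}) and extend them to structured penalties (Section~\ref{sec:extension}). Section~\ref{sec:discussion} lists what remains open. All proofs are in the Supplement that follows it.

\section{Correlated Normal Mean Model and the Symmetric Convex Class}\label{sec:model}

\subsection{Model setup}
We observe
\begin{equation}\label{eq:model}
y=\mu+z,\qquad z\sim N(0,I_d),
\end{equation}
and we are given a matrix $X\in\R^{d\times p}$ of rank $d$. The risk of an estimator is $R(\hat\mu,\mu)=\E\|\hat\mu-\mu\|^2$. Norms are Euclidean, and $C$ denotes an absolute constant whose value may change.

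\paragraph*{Correlated means}
If $Z\sim N(\theta,\Omega^{-1})$, take $X=\Omega^{1/2}$ and $y=XZ$. Then $p=d$, and the loss of $X\hat\theta$ is the invariant loss $(\hat\theta-\theta)^\top\Omega(\hat\theta-\theta)$ used in \cite{nomad}.

\paragraph*{Linear regression}
A Gaussian regression with known noise variance and an $n\times p$ design of rank $d$ reduces to \eqref{eq:model} after rescaling and passing to an orthonormal basis of the column space. The loss is the in-sample prediction error. Any component of the mean outside the column space adds the same constant to the risks being compared, so our upper bounds also hold for misspecified means.

\subsection{Symmetric convex penalties and their oracle}
Let $\cH$ be the class of lower semicontinuous convex functions $h:\R^p\to[0,\infty]$, with $h(0)=0$, that are invariant under permutations and sign changes of the coordinates. Define
\begin{equation}\label{eq:fit}
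\hat\mu_h(y)=X\hat\beta,\qquad \hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+h(\beta).
\end{equation}
A minimizer exists because the objective is constant along its directions of recession \cite[Theorem 27.1]{rock}. Minimizers are characterized by
\begin{equation}\label{eq:kkt}
X^\top(y-X\hat\beta)\in\partial h(\hat\beta).
\end{equation}
Since $\partial h$ is monotone, the fit $\hat\mu_h(y)$ is unique and is $1$-Lipschitz in $y$. We write $\hat\mu_\rho$ when $h(\beta)=\sum_i\rho(\beta_i)$ for an even convex $\rho:\R\to[0,\infty)$ with $\rho(0)=0$. Our two benchmarks are
\[
R^\star(\mu)=\E\inf_{h\in\cH}\|\hat\mu_h(y)-\mu\|^2,
\qquad
R^{\rm sep}(\mu)=\inf_\rho R(\hat\mu_\rho,\mu).
\]
They satisfy $R^\star\le R^{\rm sep}\le d$. Every rule that chooses $h\in\cH$ from the data has risk at least $R^\star$. We prove upper bounds against $R^\star$ and lower bounds against $R^{\rm sep}$.

Let $\cM(y)=\{\hat\mu_h(y):h\in\cH\}$. Call $\beta,u\in\R^p$ \emph{aligned} if $\beta_iu_i\ge0$ and $(|\beta_i|-|\beta_k|)(|u_i|-|u_k|)\ge0$ for all $i,k$.

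\begin{proposition}\label{prop:aligned}
The following are equivalent:
\begin{enumerate}
\item[(i)] $v\in\cM(y)$;
\item[(ii)] $v=X\beta$ for some $\beta$ aligned with $u=X^\top(y-v)$;
\item[(iii)] $v=\hat\mu_\rho(y)$ for some even convex $\rho$.
\end{enumerate}
The set $\cM(y)$ is compact, and its elements satisfy $\ip{v}{y-v}\ge0$ and $\|v\|\le\|y\|$.
\end{proposition}

This is an elementary finite-sample relative of the separability result in \cite{cel}. Here $\rho$ is allowed to depend on $y$.

\section{Oracle Risk and the Geometry of Penalized Fits}\label{sec:geometry}

\subsection{Oracle risk under additional noise}
The first fact is the monotonicity of the proximal gradient map \cite[Theorem 10.9]{beck}, written in statistical terms.

\begin{lemma}\label{lem:noise}
For all $h\in\cH$, $\mu,z\in\R^d$ and $\sigma\ge1$,
\[
\|\hat\mu_{\sigma h}(\mu+\sigma z)-\mu\|\le\sigma\|\hat\mu_h(\mu+z)-\mu\|.
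\]
\end{lemma}

As $\cH$ is a cone, multiplying the noise variance by $\sigma^2$ multiplies the oracle risk by at most $\sigma^2$. We can therefore reserve a small part of the information in $y$ for validation.

\subsection{Entropy of the set of fits}
Let $N(V,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $V$. For $x\ge1$ put
\[
\Psi(x)=x\log(e+p/x),\qquad \Delta(x)=x^{2/5}\log^{4/5}\bigl(e+p/x^{2/5}\bigr).
\]
Both functions are increasing and at least one, and $\Psi(cx)\le c\Psi(x)$ and $\Delta(cx)\le c\Delta(x)$ for $c\ge1$. Define the \emph{energy} of $v\in\cM(y)$ by
\[
q(v;y)=\ip{v}{y-v}.
\]
For a norm penalty, this is the value of the penalty at the solution.

When $p=d$, let $\kappa$ be the ratio of the largest to the smallest singular value of $X$. Multiplying $X$ by a positive scalar does not change $\cM(y)$, so we normalize the singular values to lie in $[1,\kappa]$. We then define a second energy,
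\[
q_\kappa(v;y)=\sum_{i=1}^p\min(\kappa|\beta_i|,|u_i|)^2,\qquad \beta=X^{-1}v,\quad u=X^\top(y-v).
\]

\begin{theorem}[Entropy of all penalized fits]\label{thm:entropy}
For every $X$, $y$, $F>0$ and $0<\eps\le1$,
\begin{equation}\label{eq:ent1}
\log N\bigl(\{v\in\cM(y):q(v;y)\le F\},\eps\sqrt F\bigr)\le C\Psi(1/\eps)+\log(1+\|y\|^2/F).
\end{equation}
If $p=d$, then also
\begin{equation}\label{eq:ent2}
\log N\bigl(\{v\in\cM(y):q_\kappa(v;y)\le F\},\eps\sqrt F\bigr)\le C\Psi(1/\eps).
\end{equation}
\end{theorem}

Since $q\le\|y\|^2/4$, all of $\cM(y)$ is covered by $(e+p)^{C/\eps}$ sets of diameter $\eps\|y\|$, however the columns are scaled or correlated.

\section{Approximate Risk Minimization and the Estimator}\label{sec:estimator}

If $\log(e+p)>d$, set $\hat\mu=y$. Otherwise let $J$ be the least positive integer with $2^J\ge\sqrt d$, and proceed as follows.

\paragraph*{Splitting the observation}
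Generate independent $\zeta_j\sim N(0,2^jI_d)$, $j\ge1$, and set
\[
w_j=y+\zeta_j-\sum_{i\ge1}2^{-i}\zeta_i,\qquad
y_j=\frac{1}{1-2^{-j}}\sum_{i\le j}2^{-i}w_i .
\]
A covariance calculation shows that the $w_j$ are independent with law $N(\mu,2^jI_d)$. Hence $y_j\sim N(\mu,\sigma_j^2I_d)$, where $\sigma_j^2=(1-2^{-j})^{-1}\le1+2^{1-j}$. Stage $j$ computes fits from $y_j$ and evaluates them on $w_{j+1}$.

\paragraph*{Correction for selection}
Let $t_j=\max(\|y_j\|,\sqrt d)$, and let $A$ be a sufficiently large absolute constant. For $v\in\cM(y_j)$ define
\begin{align}
\Gamma_j^{(1)}(v)&=A\Bigl\{\sqrt{\Delta(t_j)}\,\frac{q(v;y_j)}{t_j}+2^{j+1}\Delta(t_j)\Bigr\},\label{eq:g1}\\
\Gamma_j^{(2)}(v)&=A\Bigl\{\frac{q_\kappa(v;y_j)}{2^j\kappa^2}+2^{j+1}\,2^{j/2}\Psi(\kappa)\Bigr\}.\label{eq:g2}
\end{align}
Put $\Gamma_j=\min(\Gamma_j^{(1)},\Gamma_j^{(2)})$ if $p=d$, and $\Gamma_j=\Gamma_j^{(1)}$ otherwise.

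\paragraph*{Minimization}
Start from $g_0=0$. The candidates at stage $j$ are the points of $\cM(y_j)$ together with one extra candidate, $g_{j-1}$, whose correction $\Gamma_j$ is zero. For a probability measure $\pi$ on the candidates, with mean $\bar\pi$, consider the $Q$-aggregation criterion
\begin{equation}\label{eq:Q}
Q_j(\pi)=\tfrac12\|w_{j+1}-\bar\pi\|^2+\int\bigl\{\tfrac12\|w_{j+1}-v\|^2+\Gamma_j(v)\bigr\}\,d\pi(v).
\end{equation}
A minimizer exists by compactness, and its mean is unique by strict convexity. Call this mean $g_j$. The estimator is
\[
\hat\mu=\E(g_J\mid y),
\]
where the expectation averages over the $\zeta_j$. It depends only on $X$ and $y$. Leaving $g_{j-1}$ uncorrected ensures that later stages, whose validation data are noisier, do almost no harm.

\section{Risk Minimization Theory}\label{sec:theory}

\subsection{Oracle inequalities}

\begin{theorem}[Arbitrary design]\label{thm:main}
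For every $X$ and $\mu$, with $T^2=d+\|\mu\|^2$,
\[
\sqrt{R(\hat\mu,\mu)}\le\sqrt{R^\star(\mu)}+C\sqrt{\Delta(T)} .
\]
\end{theorem}

\begin{theorem}[Invertible design]\label{thm:kappa}
If $p=d$, then for every $\mu$,
\[
R(\hat\mu,\mu)\le R^\star(\mu)+C\bigl\{R^\star(\mu)^{3/5}\Psi(\kappa)^{2/5}+\Psi(\kappa)\bigr\}.
\]
\end{theorem}

Thus $R\le\{1+o(1)\}R^\star$ whenever $R^\star/\Delta(T)\to\infty$. For an invertible design it is also enough that $R^\star/\{\kappa\log(e+d)\}\to\infty$, with no restriction on the size of the signal.

\subsection{Lower bounds}
The additive remainders are necessary even if the oracle risk is multiplied by an arbitrary constant.

\begin{theorem}\label{thm:lower}
For each $\Lambda\ge1$ there are $c>0$ and $d_0$, depending only on $\Lambda$, such that the following hold whenever $d_0\le d\le p$ and $S\ge\sqrt d$.
\begin{enumerate}
\item[(a)] There is a design $X\in\R^{d\times p}$ of rank $d$, with columns of unit length, such that every estimator $\tilde\mu$ satisfies
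\[
\sup_{\|\mu\|\le S}\Bigl\{\sqrt{R(\tilde\mu,\mu)}-\Lambda\sqrt{R^{\rm sep}(\mu)}\Bigr\}\ge c\min\{d,\Delta(S)\}^{1/2}.
\]
\item[(b)] If $p=d$ and $\kappa\ge\log d$, there is an invertible design with condition number at most $\kappa$ for which this supremum is at least $c\min\{d,S^{2/5},\kappa\}^{1/2}$ for every estimator.
\end{enumerate}
\end{theorem}

Combining part (a) with Theorem~\ref{thm:main}, and using the estimator $y$ when $\Delta(S)>d$, gives the minimax rate.

\begin{corollary}[Cost of learning the penalty]\label{cor:rate}
Let $R^\circ$ be either $R^\star$ or $R^{\rm sep}$. Uniformly over $d_0\le d\le p$ and $S\ge\sqrt d$,
\[
\sup_X\,\inf_{\tilde\mu}\sup_{\|\mu\|\le S}\Bigl\{\sqrt{R(\tilde\mu,\mu)}-\sqrt{R^\circ(\mu)}\Bigr\}
\asymp\min\Bigl\{\sqrt d,\ S^{1/5}\log^{2/5}\bigl(e+p/S^{2/5}\bigr)\Bigr\}.
\]
\end{corollary}

\begin{remark}
Divide by $\sqrt d$ to obtain the cost per coordinate. If $S^2\asymp d$, it has order $\min\{1,(\log p/d)^{2/5}\}$. If $p=d$, it tends to zero exactly when $S=o(d^{5/2})$. For invertible designs with $\kappa\ge\log d$, Theorems~\ref{thm:main}--\ref{thm:lower} identify the additive remainder in a constant-factor oracle inequality as $\min\{d,S^{2/5},\kappa\}$, up to a factor $\log d$.
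\end{remark}

\section{Connections with Classical Estimators}\label{sec:connections}

\paragraph*{Ridge, lasso and NOMAD}
After the columns are standardized, the penalty that \cite{nomad} derives from power thresholding belongs to $\cH$ for all $t\ge0$ and $0\le c\le1$. The endpoints $c=0$ and $c=1$ give ridge and lasso. Under the signal assumption of that paper, $\theta^\top\Omega\theta=O(d)$, Theorem~\ref{thm:main} yields
\[
R(\hat\mu,\mu)\le R^\star(\mu)+O\bigl(d^{3/5}\log^{2/5}d\bigr)
\]
for every positive definite $\Omega$. The comparison covers every data-dependent choice of $(t,c)$ in this range, along with every other symmetric convex penalty.

\paragraph*{A single learned penalty}
The estimator $\hat\mu$ is an average of fits. To obtain one penalty, let $\check\mu$ be a point of $\cM(y)$ nearest to $\hat\mu$. By Proposition~\ref{prop:aligned}, $\check\mu=\hat\mu_{\hat\rho}(y)$ for a data-dependent convex $\hat\rho$. The triangle inequality gives $\|\check\mu-\mu\|\le2\|\hat\mu-\mu\|+\operatorname{dist}(\mu,\cM(y))$, and hence
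\[
\sqrt{R(\check\mu,\mu)}\le3\sqrt{R^\star(\mu)}+C\sqrt{\Delta(T)}.
\]

\paragraph*{SLOPE}
For a nonnegative nonincreasing vector $b$, the SLOPE penalty is $h_b(\beta)=\ip{b}{|\beta|^\downarrow}$, where $|\beta|^\downarrow$ lists the absolute values in decreasing order \cite{slope}. At any fixed accuracy, polynomially many SLOPE paths can replace the whole class.

\begin{proposition}\label{prop:slope}
For $0<\eps\le1$ there is a set $\mathcal B$ of at most $(e+p)^{C/\eps}$ weight vectors, depending only on $p$ and $\eps$, with the following property. For all $X$ and $y$, each point of $\cM(y)$ lies within $\sqrt{2\eps}\,\|y\|$ of $\{\hat\mu_{\lambda h_b}(y):\lambda\ge0,\ b\in\mathcal B\}$. Restricting the procedure of Section~\ref{sec:estimator} to these paths adds at most $\sqrt{2\eps}\,T$ to the bound in Theorem~\ref{thm:main}.
\end{proposition}

\section{Extension to Analysis, Group and Spectral Penalties}\label{sec:extension}

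Let $X\in\R^{d\times k}$ have rank $d$, and let $\mathcal D:\R^k\to\R^{p\times p'}$ be any linear map, with $p\le p'$. Replace $\cH$ by the class of penalties $\beta\mapsto h(\mathcal D\beta)$, where $h\ge0$ is lower semicontinuous and convex, $h(0)=0$, and $h(UBV)=h(B)$ for all orthogonal $U$ and $V$. Define $R^\star$ accordingly, and let $\cM(y)$ be the closure of the set of fits.

\begin{theorem}\label{thm:ext}
With $\Gamma_j=\Gamma_j^{(1)}$, Theorem~\ref{thm:main} holds for this class, with a constant that does not depend on $X$, $\mathcal D$, $k$ or $p'$.
\end{theorem}

These functions $h$ are the symmetric convex functions of the singular values \cite{lewis}. A diagonal $\mathcal D\beta$ gives all symmetric convex penalties on a fixed list of contrasts, such as the differences used in trend filtering. A block diagonal $\mathcal D\beta$ with row vectors as blocks gives all symmetric convex functions of group norms. Taking $\beta$ itself to be a matrix gives all convex spectral penalties in matrix regression, for any measurement operator.

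\section{Discussion}\label{sec:discussion}

A penalty does not have to be confined to a parametric family in order to be chosen from the data. Convexity and symmetry alone keep the set of fits small for every design. Corollary~\ref{cor:rate} gives the resulting cost, and Theorem~\ref{thm:kappa} shows that for invertible designs a polynomial additive remainder requires a polynomially large condition number.

Several questions remain. First, we assume Gaussian noise with known covariance and study only in-sample prediction. Second, we have no polynomial-time algorithm attaining the optimal rate; Proposition~\ref{prop:slope} gives a list of polynomial size only at fixed accuracy. Third, our lower bounds use means at which the oracle risk is no larger than the remainder. They establish the optimal difference of root risks, but not the optimal difference $R-R^\star$ when $R^\star\asymp d$. We also do not claim sharpness for $S^2\ll d$, or for the logarithm in Theorem~\ref{thm:kappa}. Finally, nonconvex penalties, including power thresholding with $c>1$, are outside the scope of our arguments.

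\appendix
\section{Supplement: Proofs of Lemmas, Propositions and Theorems}

The maps $\hat\mu_h$ are uniformly Lipschitz and vanish at zero. A countable subfamily is therefore dense under locally uniform convergence. This makes the suprema below measurable and allows nearest points and minimizers to be selected measurably.

\subsection{Proof of Proposition~\ref{prop:aligned} and Lemma~\ref{lem:noise}}

Suppose (i) holds, so that $u\in\partial h(\beta)$. For every signed permutation $P$, the identity $h(P\beta)=h(\beta)$ gives $\ip{u}{P\beta}\le\ip u\beta$. Changing one sign gives $\beta_iu_i\ge0$. Exchanging two coordinates, with suitable signs, gives the other alignment condition. This proves (ii).

Suppose (ii) holds. Let $\rho$ be the even convex function with $\rho(0)=0$ and right derivative $\max\{|u_i|:|\beta_i|\le x\}$ at $x\ge0$, where an empty maximum is zero. Alignment gives $u_i\in\partial\rho(\beta_i)$ for every $i$, so (iii) follows from \eqref{eq:kkt}. Clearly (iii) implies (i).

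Two vectors are aligned exactly when one signed permutation makes both nonnegative and nonincreasing. Thus $\cM(y)$ is a finite union of linear images of polyhedra, and is closed. Finally $\ip{v}{y-v}=\ip\beta u\ge0$, which implies $\|v\|\le\|y\|$. This proves the proposition.

For the lemma, write $\hat\mu_h(\mu+z)=\mu+x$ and $\hat\mu_{\sigma h}(\mu+\sigma z)=\mu+\sigma x'$. By \eqref{eq:kkt}, $X^\top(z-x)$ and $X^\top(z-x')$ are subgradients of $h$ at the respective solutions. Monotonicity gives $\ip{x'-x}{x-\sigma x'}\ge0$. By Cauchy--Schwarz,
\[
(\|x\|-\|x'\|)(\|x\|-\sigma\|x'\|)\le0 .
\]
As $\sigma\ge1$, this forces $\|x'\|\le\|x\|$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

Let $I_k=\{i\le p:2^k\le i<2^{k+1}\}$ for $0\le k\le k_0=\lfloor\log_2p\rfloor$. Let $\mathcal S$ be the set of vectors with $1\ge x_1\ge\dots\ge x_p\ge0$. Every nonnegative nonincreasing vector satisfies
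\begin{equation}\label{eq:cond}
\sum_k2^kx_{2^k}\le2\sum_ix_i .
\end{equation}

\begin{lemma}\label{lem:code}
For $0<\eps\le1$, the set $\mathcal S$ has a partition into at most $\exp\{C\Psi(1/\eps)\}$ cells such that any $x,x'$ in the same cell satisfy
\[
\|(x-x')_{I_k}\|\le\eps2^{k/2}(x_{2^k}+1/p)\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
First record the numbers $A_k$ obtained by rounding $\max(x_{2^k},1/p)$ up to a power of two. They form a monotone sequence of $k_0+1$ terms with $k_0+1$ possible values, so there are at most $4p^2$ possibilities. Also $A_k\le2(x_{2^k}+1/p)$.

On $I_k$, the vector $x/A_k$ is monotone with entries in $[0,1]$. Partition the set of such vectors into parts of diameter at most $\eps2^{k/2}/2$, and record the part. The stated inequality then holds. To count the parts, we use the classical fact that, for any probability measure $P$ on $\R$, the monotone functions into $[0,1]$ are covered by $\exp(C/\eps)$ sets of $L_2(P)$-diameter $\eps$ \cite[Theorem 2.7.5]{vw}. So $\exp(C/\eps)$ parts suffice in each block.

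We use this count for the blocks with $2^k>1/\eps$, of which there are at most $C\log(e+\eps p)$. When $2^k\le1/\eps$, we instead round each entry down to a multiple of $\eps/2$. This gives at most
\[
\binom{2^k+\lfloor2/\eps\rfloor}{2^k}\le\Bigl(\frac{3e}{\eps2^k}\Bigr)^{2^k}
\]
parts, and the logarithms of these numbers sum to at most $C/\eps$. Finally, $\log p\le\log(e+\eps p)+\log(1/\eps)\le2\Psi(1/\eps)$.
\end{proof}

Fix $y$ and drop it from the notation. For each $v\in\cM(y)$ choose an aligned pair $(\beta,u)$ as in Proposition~\ref{prop:aligned}, and put $a=|\beta|^\downarrow$ and $b=|u|^\downarrow$. Primes refer to a second fit $v'$, and $D=\|v-v'\|$. Alignment and the rearrangement inequality give
\begin{equation}\label{eq:key}
q(v)=\ip ab,\qquad \ip{v}{y-v'}=\ip{\beta}{u'}\le\ip{a}{b'} .
\end{equation}
Expanding the left side of the inequality yields
\begin{equation}\label{eq:key2}
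2\ip{a}{b'}\ge2q(v)+D^2+\|v\|^2-\|v'\|^2 .
\end{equation}

\paragraph*{Arbitrary design}
Suppose $q(v)\le F$. Since $a_1b_1\le F$, there is $t>0$ such that $\tilde a=ta/\sqrt F$ and $\tilde b=b/(t\sqrt F)$ both lie in $\mathcal S$. Note that $\ip{\tilde a}{\tilde b}\le1$. With $\delta=\eps^2F$, label $v$ by the cells of $\tilde a$ and $\tilde b$ and by the integers $\lfloor q(v)/\delta\rfloor$ and $\lfloor\|v\|^2/\delta\rfloor$. The scale $t$, whose range depends on the design, is not recorded.

Let $v$ and $v'$ have the same label. By Lemma~\ref{lem:code} and \eqref{eq:cond},
\[
|\ip{\tilde a-\tilde a'}{\tilde b-\tilde b'}|\le\eps^2\sum_k2^k(\tilde a_{2^k}+1/p)(\tilde b_{2^k}+1/p)\le8\eps^2 .
\]
Multiplying by $F$, and using $t/t'+t'/t\ge2$, gives
\[
2\min\{\ip a{b'},\ip{a'}b\}\le\frac t{t'}\ip a{b'}+\frac{t'}t\ip{a'}b\le q(v)+q(v')+8\delta .
\]
By \eqref{eq:key2}, its counterpart with $v$ and $v'$ exchanged, and the equality of the two recorded integers, the left side is at least $q(v)+q(v')+D^2-2\delta$. Hence $D\le4\eps\sqrt F$. The number of labels is at most
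\[
\exp\{C\Psi(1/\eps)\}\,(1+\eps^{-2})\,\{1+\|y\|^2/(\eps^2F)\}.
\]
Replacing $\eps$ by $\eps/4$ proves \eqref{eq:ent1}.

\paragraph*{Invertible design}
Suppose $q_\kappa(v)\le F$, and put $m_i=\min(\kappa a_i,b_i)$. This vector is nonincreasing, and alignment gives $\|m\|^2=q_\kappa(v)\le F$. Label $v$ by the cells of $\min(\kappa a/\sqrt F,1)$ and $\min(b/\sqrt F,1)$, and by the set $\mathcal K=\{k:\kappa a_{2^k}\le b_{2^k}\}$. There are at most $2p$ such sets, and so at most $\exp\{C\Psi(1/\eps)\}$ labels.

Let $v$ and $v'$ have the same label, and put $\delta_k=\eps2^{k/2}(m_{2^k}+\sqrt F/p)$. For $k\in\mathcal K$, both $\kappa a$ and $\kappa a'$ are at most $\sqrt F$ on $I_k$, so $\kappa\|(a-a')_{I_k}\|\le\delta_k$. For $k\notin\mathcal K$, we similarly have $\|(b-b')_{I_k}\|\le\delta_k$. By \eqref{eq:cond}, $\sum_k\delta_k^2\le8\eps^2F$.

Sorting absolute values is a contraction, so $\|a-a'\|\le D$ and $\|b-b'\|\le\kappa D$. Adding \eqref{eq:key2} to its counterpart now gives
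\[
D^2\le\ip{a-a'}{b'-b}\le\Bigl(\sum_k\delta_k^2\Bigr)^{1/2}\bigl(\|a-a'\|^2+\kappa^{-2}\|b-b'\|^2\bigr)^{1/2}\le4\eps\sqrt F\,D .
\]
Replacing $\eps$ by $\eps/4$ proves \eqref{eq:ent2}. \qed

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:kappa}}

\begin{lemma}\label{lem:offset}
Let $V\subset\R^d$ be bounded, $f:V\to[0,\infty)$, and $H,s\ge1$. Suppose that
\begin{equation}\label{eq:hyp}
\log N(\{f\le F\},\alpha\sqrt F)\le C_0H/\alpha\qquad(F\ge1,\ 0<\alpha\le1).
\end{equation}
For $v_0\in\R^d$ and $\xi\sim N(0,I_d)$, put $G(v)=2s\ip{\xi}{v-v_0}-\frac12\|v-v_0\|^2$. There is $C_1$, depending only on $C_0$, such that for $A\ge2C_1$,
\[
\E\sup_{v\in V}\bigl[G(v)-A\{f(v)+s^2H\}\bigr]_+\le4C_1s^2e^{-H}.
\]
\end{lemma}

\begin{proof}
Fix $F\ge s^2H$ and $x>0$. Choose at most $e^{C_0H}$ points $v_i$ of $\{f\le F\}$ such that every point of this set is within $\sqrt F$ of one of them. If $\|v-v_i\|\le\sqrt F$, then
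\[
G(v)\le G_i+F/2+2sW,\qquad G_i=2s\ip\xi{v_i-v_0}-\tfrac14\|v_i-v_0\|^2,
\]
where $W$ is the supremum of $\ip{\xi}{v-v'}$ over pairs in $\{f\le F\}$ at distance at most $\sqrt F$.

Since $\E\exp\{G_i/(8s^2)\}=1$, we have $\max_iG_i\le8s^2(C_0H+x)$ with probability at least $1-e^{-x}$. Dudley's inequality \cite[Corollary 2.2.8]{vw} gives
\[
\E W\le C\int_0^{\sqrt F}\sqrt{\log N(\{f\le F\},\delta)}\,d\delta\le C\sqrt{C_0HF}.
\]
As $W$ is $\sqrt F$-Lipschitz in $\xi$, Gaussian concentration gives $W\le\E W+\sqrt{2Fx}$ with probability at least $1-e^{-x}$.

Apply these bounds with $F_k=2^ks^2H$ and with $2^kH+x$ in place of $x$, for all $k\ge0$. Outside an event of probability at most $4e^{-H-x}$, we obtain $\sup_{f\le F_k}G\le C_1(F_k+s^2x)$ for every $k$. The least $k$ with $f(v)\le F_k$ satisfies $F_k\le2\{f(v)+s^2H\}$. So the supremum in the lemma exceeds $C_1s^2x$ with probability at most $4e^{-H-x}$. Integrate over $x$.
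\end{proof}

If $\log(e+p)>d$, then $\Delta(T)\ge\Delta(\sqrt d)\ge4d/5$, so the estimator $y$ satisfies Theorem~\ref{thm:main}. When $p=d$ this case occurs only for $d=1$, where Theorem~\ref{thm:kappa} is immediate. Assume from now on that $\log(e+p)\le d$, and write $L=R^\star(\mu)\le d$.

\paragraph*{Step 1: one stage}
Condition on $w_1,\dots,w_j$. This fixes $y_j$, $g_{j-1}$ and $\Gamma_j$, while $w_{j+1}=\mu+s\xi$ with $s^2=2^{j+1}$ and $\xi$ standard normal. Let $\pi$ minimize \eqref{eq:Q}, and let $v_0$ be a fixed candidate. On the segment from $\pi$ to the point mass at $v_0$, the criterion is a quadratic with leading coefficient $\frac12\|v_0-g_j\|^2$, minimized at $\pi$. Its value at the point mass is therefore at least $Q_j(\pi)+\frac12\|v_0-g_j\|^2$. Equivalently,
\[
\|w_{j+1}-g_j\|^2+\int\bigl\{\tfrac12\|v-v_0\|^2+\Gamma_j(v)\bigr\}d\pi(v)\le\|w_{j+1}-v_0\|^2+\Gamma_j(v_0).
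\]
With $G$ as in Lemma~\ref{lem:offset} and the supremum taken over all candidates, it follows that
\begin{equation}\label{eq:basic}
\|g_j-\mu\|^2\le\|v_0-\mu\|^2+\Gamma_j(v_0)+\sup_v\{G(v)-\Gamma_j(v)\}.
\end{equation}

Both corrections have the form $A(f+s^2H)$, and we check \eqref{eq:hyp} for each. In \eqref{eq:g1}, $H=\Delta(t_j)$ and $f=\eps^2q$, where $\eps=t_j^{-2/5}K^{1/5}$ and $K=\log(e+pt_j^{-2/5})$. Here $\eps\le1$, because $K\le d\le t_j^2$. Moreover $\Psi(1/\eps)\le2\Delta(t_j)$ and $\log(1+t_j^2)\le C\Delta(t_j)$. Thus \eqref{eq:ent1}, applied with $F/\eps^2$ and $\alpha\eps$, gives \eqref{eq:hyp} with an absolute constant $C_0$. In \eqref{eq:g2}, $f=\eps^2q_\kappa$ with $\eps=2^{-j/2}/\kappa$, and $H=2^{j/2}\Psi(\kappa)\ge\Psi(1/\eps)$. Now \eqref{eq:hyp} follows from \eqref{eq:ent2}. Lemma~\ref{lem:offset} determines $A$ and gives
\[
\E\sup_{v\in\cM(y_j)}\{G(v)-\Gamma_j(v)\}_+\le r_j:=C2^j\bigl\{\exp(-d^{1/5})+\exp(-2^{j/2})\bigr\}.
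\]
Since $2^J\le2\sqrt d$, we have $\sum_{j\le J}r_j\le C$.

\paragraph*{Step 2: combining the stages}
Taking $v_0=g_{j-1}$ in \eqref{eq:basic} shows that stage $j$ increases the risk by at most $r_j$. Next take $v_0=v_j$, a point of $\cM(y_j)$ nearest to $\mu$. Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:vj}
\E\|v_j-\mu\|^2\le\sigma_j^2L\le(1+2^{1-j})L .
\end{equation}
The extra candidate contributes $\E\,G(g_{j-1})_+\le2s^2$, by completing the square in one direction. Together with Jensen's inequality, these facts give, for every $1\le j\le J$,
\begin{equation}\label{eq:master}
R(\hat\mu,\mu)\le\E\|g_J-\mu\|^2\le(1+2^{1-j})L+\E\Gamma_j(v_j)+C2^j .
\end{equation}

\paragraph*{Step 3: arbitrary design}
Write $y_j=\mu+\zeta$ and $v_j=\mu+x$, and put $U=1+\|\zeta\|/\sqrt d$. Each fixed moment of $U$ is bounded by an absolute constant. We have $\|\mu\|\le t_jU$, $\|\zeta-\mu\|\le2t_jU$ and $t_j\le TU$. The last bound gives $\Delta(t_j)\le U\Delta(T)$. If $\zeta_*$ is the coordinate of $\zeta$ in the direction of $\mu$, taken as zero when $\mu=0$, then
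\[
q(v_j;y_j)=\ip\mu\zeta+\ip{x}{\zeta-\mu}-\|x\|^2\le t_jU(|\zeta_*|+2\|x\|).
\]
Cauchy--Schwarz and \eqref{eq:vj} yield $\E\Gamma_j^{(1)}(v_j)\le C\sqrt{L\Delta(T)}+C2^j\Delta(T)$. Choose the least $j\ge1$ with $2^j\ge\sqrt{L/\Delta(T)}$. Then $j\le J$, and \eqref{eq:master} becomes
\[
R(\hat\mu,\mu)\le L+C\sqrt{L\Delta(T)}+C\Delta(T).
\]
This proves Theorem~\ref{thm:main}.

\paragraph*{Step 4: invertible design}
Keep the notation of Step 3. Let $(\beta,u)$ be the aligned pair of $v_j$, and put $\theta=X^{-1}\mu$, $\phi=X^\top\zeta$ and $m_i=\min(\kappa|\theta_i|,|\phi_i|)$. Then $\|\beta-\theta\|\le\|x\|$ and $\|u-\phi\|\le\kappa\|x\|$, so
\[
q_\kappa(v_j;y_j)^{1/2}\le\|m\|+2\kappa\|x\| .
\]
If $\theta_i\phi_i<0$, the condition $\beta_iu_i\ge0$ forces $\beta_i\theta_i\le0$ or $u_i\phi_i\le0$. In either case $m_i^2\le\kappa^2(\beta_i-\theta_i)^2+(u_i-\phi_i)^2$. Each $\phi_i$ has a symmetric law, and therefore
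\[
\E\|m\|^2=2\,\E\sum_im_i^2\mathbf 1\{\theta_i\phi_i<0\}\le4\kappa^2\E\|x\|^2 .
\]
Hence $\E q_\kappa(v_j;y_j)\le C\kappa^2L$, and \eqref{eq:master} gives
\[
R(\hat\mu,\mu)\le L+C2^{-j}L+C2^{3j/2}\Psi(\kappa).
\]
The least $j\ge1$ with $2^j\ge\{L/\Psi(\kappa)\}^{2/5}$ is at most $J$, and this choice proves Theorem~\ref{thm:kappa}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a design with a common factor. By accepting a small bias along that factor, a convex penalty can place a separate kink at each of $M$ coefficients and recover $M$ unknown signs.

\paragraph*{The construction}
Let $\be_0,\dots,\be_{d-1}$ be the standard basis. For a uniform random sign $\omega_1$ and an independent standard normal $Z$, let
\[
\gamma^2=\E\operatorname{Var}(\omega_1\mid\sqrt2\,\omega_1+Z)\in(0,1).
\]
Put $\eta=\gamma/(6\Lambda)$, and fix $B\ge1$ with $\E(|Z|-B)_+^2\le\eta^2$.

Take an even integer $M\le d-2$, a real $m\ge1$, and positive integers $N_1,\dots,N_M$ such that the numbers $N_\ell e^{-2\ell/m}$ are within a factor $8$ of each other. Choose $\alpha>0$ so that $\nu_\ell=\alpha N_\ell e^{-2\ell/m}$ lies in $[3m,24m]$ for all $\ell$. Set $\lambda=\eta\sqrt M$ and $\tau=\lambda/(3mB)$. The basic design consists of $N_\ell$ copies of
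\[
x_\ell=e^{-\ell/m}(\be_0+\tau\be_\ell),\qquad 1\le\ell\le M .
\]
We complete it to full rank below; \eqref{eq:kkt} and the Lipschitz property do not require full rank.

Let $\omega\in\{-1,1\}^M$ satisfy $\omega_{2i}=-\omega_{2i-1}$ for all $i$. Give each copy of $x_\ell$ the coefficient
\[
\beta_\ell=(\alpha/\tau)\,e^{-\ell/m}(1+\omega_\ell/\nu_\ell).
\]
The resulting fit, and the mean that we associate with it, are
\[
v_\omega=\frac1\tau\Bigl(\sum_\ell\nu_\ell\Bigr)\be_0+\sum_\ell(\nu_\ell+\omega_\ell)\be_\ell,\qquad\mu_\omega=v_\omega+\lambda\be_0 .
\]
The bounds on $\nu_\ell$ give
\begin{equation}\label{eq:norm}
\|\mu_\omega\|\le(100B/\eta)\,m^2\sqrt M .
\end{equation}
Under the uniform prior on $\omega$, the pairs $(y_{2i-1},y_{2i})$ form $M/2$ independent experiments, and the other coordinates carry no information about $\omega$. The Bayes risk is $\gamma^2M$. Hence every estimator satisfies
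\begin{equation}\label{eq:bayes}
\max_\omega R(\tilde\mu,\mu_\omega)\ge\gamma^2M .
\end{equation}

\paragraph*{The oracle penalty}
Let $G_\ell=e^{-\ell/m}[1-\frac1{3m},1+\frac1{3m}]$. These intervals are disjoint and decreasing, since $(1+x)/(1-x)<e^{3x}$ for $0<x\le1/3$. As $\beta_\ell\in(\alpha/\tau)G_\ell$, we have $\beta_1>\dots>\beta_M>0$. Let $\rho=\rho_\omega$ be even and piecewise linear, with $\rho(0)=0$, slope $\lambda\min G_M$ on $(0,\beta_M)$, and slope $\lambda\max G_\ell$ on $(\beta_\ell,\beta_{\ell-1})$, where $\beta_0=\infty$. Then $\rho$ is convex, Lipschitz and coercive, and $\partial\rho(\beta_\ell)\supset\lambda G_\ell$.

If a vector $r$ has $r_0=\lambda$ and $|r_\ell|\le B$ for $1\le\ell\le M$, then $\ip{x_\ell}{r}\in\lambda G_\ell$. By \eqref{eq:kkt}, $\hat\mu_\rho(v_\omega+r)=v_\omega$. Given $y=\mu_\omega+z$, choose $r_0=\lambda$, let $r_\ell$ be $z_\ell$ clipped to $[-B,B]$ for $1\le\ell\le M$, and put $r_i=z_i$ for $i>M$. Since the fit is $1$-Lipschitz,
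\begin{equation}\label{eq:oracle}
\sqrt{R(\hat\mu_\rho,\mu_\omega)}\le\lambda+\bigl(\E\|y-v_\omega-r\|^2\bigr)^{1/2}\le2\eta\sqrt M+1 .
\end{equation}

In each part of the theorem we now choose $M$ of the required order, with $\|\mu_\omega\|\le S$, and complete the design so that the bound \eqref{eq:oracle} increases by at most $2$. In both parts $M\to\infty$ with $d$, so for large $d$ the bound is at most $3\eta\sqrt M$. By \eqref{eq:bayes}, the supremum in the theorem is then at least $(\gamma-3\Lambda\eta)\sqrt M=\gamma\sqrt M/2$, as required. Below, $c_1>0$ is a small constant depending only on $\Lambda$.

\paragraph*{Part (a)}
Put $\chi=p/S^{2/5}$ and $K=\log(e+\chi)$. Let $M$ be the largest even integer not exceeding $c_1\min\{d,\Delta(S)\}$; note that $\Delta(S)\ge d^{1/5}$. Take $m=\max(1,4M/K)$ and $N_\ell=\lceil e^{2\ell/m}\rceil$. Since $S^2\ge d$ and $\Delta(S)^{5/2}=SK^2$,
\[
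m^2\sqrt M\le\max\bigl(c_1^{1/2},16c_1^{5/2}\bigr)S .
\]
For small $c_1$, \eqref{eq:norm} gives $\|\mu_\omega\|\le S$. The number of columns satisfies $p_0\le2M\sqrt{e+\chi}$. If $\chi\le1$, use $M\le c_1p$. If $\chi>1$, use $M\le c_1(p/\chi)\sqrt{e+\chi}$. In both cases $2p_0\le16c_1p<p$.

To equalize the column lengths, let $f=\be_{d-1}$, which is orthogonal to all columns and all $\mu_\omega$. For large $W$, replace each column $x$ by the two columns
\[
x/2\pm(W^2-\|x\|^2/4)^{1/2}f,
\]
and add $p-2p_0\ge1$ copies of $Wf$. Use the penalty $\rho/2$. Let $v^+$ be the old fit plus $y_{d-1}f$, and let $V$ be the old optimal value minus $y_{d-1}^2/2$.

Averaging each pair of coefficients, and using convexity of $\rho$ and \eqref{eq:kkt}, shows that the new objective at any point with fit $v$ is at least $V+\frac12\|v-v^+\|^2$. On the other hand, giving both members of each pair the old coefficient, and one copy of $Wf$ the coefficient $y_{d-1}/W$, attains $V+\frac12\rho(y_{d-1}/W)$. So the new fit satisfies $\|v-v^+\|^2\le\rho(y_{d-1}/W)$. As $W\to\infty$, the bound \eqref{eq:oracle} therefore increases by at most $1+o(1)$.

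Finally, matrices of rank $d$ are dense among those whose columns have length $W$. For fixed $y$ the fit is continuous in the design, because coercivity bounds the minimizers and every limit point minimizes the limiting objective. Fits are bounded by $\|y\|$, so the risks are continuous too. There are finitely many $\omega$. A small perturbation to rank $d$, followed by rescaling the design and the argument of $\rho$, completes part (a).

\paragraph*{Part (b)}
Let $M$ be the largest even integer not exceeding $c_1\min\{d,S^{2/5},\kappa\}$, and take $m=M$ and $N_\ell=1$. For small $c_1$, \eqref{eq:norm} again gives $\|\mu_\omega\|\le S$. Let $\mathbf n$ be a unit vector in the span of $\be_0,\dots,\be_M$ orthogonal to all $x_\ell$. Append the columns $\tau\mathbf n$ and $\tau\be_i$, $M<i<d$. The resulting square matrix has singular values in $[\tau/e,\sqrt{M+\tau^2}]$. Its condition number is at most $12BM/\eta$, which is at most $\kappa$ for small $c_1$.

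Assign coefficient zero to the new columns, and now also clip $r_i$ to $[-M/2,M/2]$ for $i>M$. For $M\ge16$,
\[
\tau|r_i|\le\lambda/6,\qquad \tau|\ip{\mathbf n}{r}|\le\tau(\lambda+B\sqrt M)\le\lambda/6 .
\]
Since $[-\lambda/6,\lambda/6]\subset\partial\rho(0)$, we still have $\hat\mu_\rho(v_\omega+r)=v_\omega$. The extra clipping adds at most $d\,\E(|Z|-M/2)_+^2\le de^{-M^2/8}$ to $\E\|y-v_\omega-r\|^2$. This is at most one for large $d$, because then $M\ge(c_1/2)\log d$. \qed

\subsection{Proof of Proposition~\ref{prop:slope}}

From each cell of Lemma~\ref{lem:code} that contains a vector with first entry one, put one such vector in $\mathcal B$. If $b$ and $b'$ lie in the same cell and $b_1=b'_1=1$, then every nonnegative nonincreasing $a$ satisfies, by \eqref{eq:cond},
\[
|\ip{a}{b-b'}|\le\eps\sum_k2^ka_{2^k}(b_{2^k}+1/p)\le4\eps\ip ab .
\]
By symmetry, $|h_b-h_{b'}|\le4\eps\min(h_b,h_{b'})$.

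Let $v\in\cM(y)$ have aligned pair $(\beta,u)$, and write $|u|^\downarrow=\lambda b$ with $b\in\mathcal S$ and $b_1=1$. By the rearrangement inequality, $u$ is a subgradient of $h=\lambda h_b$ at $\beta$, so $v=\hat\mu_h(y)$. Let $b'\in\mathcal B$ lie in the cell of $b$, and let $v'$ be the fit for $h'=\lambda h_{b'}$, with pair $(\beta',u')$. Homogeneity gives $h(\beta)=q(v)$ and $h'(\beta')=q(v')$. The two subgradient inequalities yield
\[
\|v-v'\|^2=\ip{\beta-\beta'}{u'-u}\le h'(\beta)-h(\beta)+h(\beta')-h'(\beta')\le4\eps\{q(v)+q(v')\}\le2\eps\|y\|^2 .
\]
The union of the paths is a compact subset of $\cM(y)$ containing $y$. For the restricted procedure, \eqref{eq:vj} therefore holds with $L=\min\{d,(\sqrt{R^\star(\mu)}+\sqrt{2\eps}\,T)^2\}$. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

The domain of $h$ is convex and symmetric about zero, so zero is in its relative interior. The subdifferential chain rule \cite[Theorem 23.9]{rock} turns \eqref{eq:kkt} into $X^\top(y-v)=\mathcal D^*W$ with $W\in\partial h(\mathcal D\beta)$. Let $a,b\in\R^p$ be the ordered singular values of $\mathcal D\beta$ and $W$. Von Neumann's trace inequality states that
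\[
\max_{U,V}\ip{W}{U(\mathcal D\beta)V}=\ip ab,
\]
where the maximum is over orthogonal matrices. Invariance of $h$ and the subgradient inequality show that the identity matrices attain it. Thus $q(v)=\ip ab$. For a second fit, $\ip{v}{y-v'}=\ip{\mathcal D\beta}{W'}\le\ip a{b'}$.

These are the relations \eqref{eq:key}, and the proof of \eqref{eq:ent1} used nothing else. The bound passes to the closure with a larger constant, since each point of the closure with $q\le F$ is a limit of fits with $q\le2F$. The class is a cone of convex penalties containing zero, so Lemma~\ref{lem:noise} holds and $R^\star\le d$. Steps 1--3 of the proof of Theorem~\ref{thm:main} now apply without change. \qed

\end{document}
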